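# On the Value of Spare Slots in Two-Stage Bandits with Private Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many recommendation services shortlist items in the cloud and rank them on the user's device, where private features are kept. The cloud must learn which $h$ of $k$ items to send from one bit of feedback per round. We study its regret over $n$ rounds against the best shortlist of $m\le h$ items. Users have $q$ hidden types, and given the type, item utilities are independent with arbitrary unknown laws. Earlier guarantees for this feedback secure only a $1-1/e$ fraction of the optimum, enlarge the shortlist by a *factor* of order $\ln n$, or scale with the number of possible shortlists. We prove that an *additive* $10q\ln n$ spare slots suffice. For fixed $q$, the minimax regret is then $m\sqrt{nk/h}$ up to logarithmic factors. We also prove that $\Omega(q\ln n)$ spare slots are necessary in general when $2\le q\le m$, and that no constant number suffices even for independent items. The upper bound extends to a second stage that is still learning.

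**CCS CONCEPTS:** Theory of computation → Online learning algorithms.

**KEYWORDS:** Two-Stage Systems, Combinatorial Bandits, Resource Augmentation

## 1 INTRODUCTION

Recommendation and advertising platforms choose among far more items than an accurate model can score within one request. They therefore retrieve a shortlist first and rank it afterwards [10]. In mobile services, the ranker often runs on the device [11] and uses features that never reach the cloud.

Liu et al. [19] formulated this architecture as a two-stage stochastic bandit and asked how regret depends on the catalogue size $k$ and the shortlist size $h$. They stated a gap-dependent upper bound and a lower bound of order $\sqrt{nk/h}$. Their analysis concerns a single best arm, which the first stage must retain. When private features vary among users, so does the best item, and the first stage must learn a *set* whose members complement one another.

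This work treats that personalized problem. In each round, the first stage sends at most $h$ items, the second stage serves one, and one bit returns. The benchmark is the best set of $m\le h$ items. We call $s=h-m$ the number of *spare slots*.

The first challenge is the objective of the first stage. The value of a shortlist is an expected maximum, which depends on entire utility distributions, and a click does not reveal a utility. The best earlier method for this feedback [21] samples items with replacement. It may lose a fraction $(1-1/m)^h$ of the optimum in every round, so its guarantee reaches order $\sqrt n$ only when $h$ is about $\frac12m\ln n$.

The second challenge is the regret analysis. The optimal rate requires exploring with many slots at once. Sampling without replacement avoids wasting these slots, but the resulting objective is not concave.

We address both challenges with an algorithm called Insert-and-Rebalance. Its analysis shows that, near any shortlist, a reweighting of the coordinates repairs concavity. The repair costs $O(q\ln n)$ slots, however large $m$ and $k$ are. Our contributions are as follows.

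- With $10q\ln n$ spare slots, the algorithm has regret $O\big(q(m+q\ln n)\sqrt{nk/h}\,\ln^{3/2}n\big)$. It needs no gap, density or support condition. It also works with a LinUCB second stage.
- Every algorithm that learns from clicks has worst-case regret $\Omega(m\sqrt{nk/h})$. The case $m=1$ has the order stated in [19].
- We bound the additional cost of having fewer spare slots from both sides. For $2\le q\le m$, the threshold for the optimal rate is $\Theta(q\ln n)$. For $q=1$, we place it between orders $(\ln n)^{1/4}$ and $\ln n$.

## 2 PRELIMINARIES

We describe the system in Sec. 2.1 and define regret in Sec. 2.2. Throughout, $C$ denotes a universal constant that may change between occurrences.

### 2.1 System Modeling

In round $t$, a user arrives with private features $a_{t,1},\dots,a_{t,k}\in\mathbb R^d$. These arrays are i.i.d. over rounds. The *utility* of item $i$ is its click probability
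$$U_{t,i}=\langle\theta^*,a_{t,i}\rangle\in[0,1],\qquad \|\theta^*\|_2\le1,\quad\|a_{t,i}\|_2\le1 .$$
Any law of utilities on $[0,1]^k$ can be realized with $d=1$.

**Assumption 1.** *Each user has a hidden type $\tau\in[q]$. Given the type, the $k$ utilities are independent.*

The law of the type and all conditional laws are arbitrary and unknown. The case $q=1$ is that of independent arms.

The first stage sees nothing about the current user and selects a nonempty set $S_t$ of at most $h$ items. The second stage sees their features and serves $I_t\in S_t$. The reward is a click $X_t\sim\mathrm{Bernoulli}(U_{t,I_t})$. The first stage then receives a bit $Y_t$ and nothing else, not even $I_t$. A *trained* second stage serves an item of largest utility in $S_t$ and returns $Y_t=X_t$.

### 2.2 Problem Formulation

Let $1\le m\le h\le k$. Define $f(S)=\mathbb E\max_{i\in S}U_{t,i}$ and $\mathrm{OPT}_m=\max_{|S|=m}f(S)$. The system regret and the first-stage regret are
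$$R(n)=n\,\mathrm{OPT}_m-\mathbb E\sum_{t=1}^nX_t,\qquad R_1(n)=n\,\mathrm{OPT}_m-\mathbb E\sum_{t=1}^nf(S_t).$$
They coincide when the second stage is trained. In that case, $R^*$ denotes the infimum over first-stage policies of the worst-case regret under Assumption 1.

For a type $\tau$ and a level $x\in[0,1]$, write
$$F_i=\mathbb P(U_{t,i}\le x\mid\tau),\qquad p_i=1-F_i,\qquad H_i=-\ln F_i,\qquad F_S=\prod_{i\in S}F_i .$$
Let $\int$ denote integration over $x\in[0,1]$ followed by expectation over $\tau$. Then
$$f(S)=1-\int F_S,\qquad f(S\cup\{i\})-f(S)=\int F_S\,p_i\quad(i\notin S).\tag{1}$$
Liu et al. use this product at a single level as a proxy objective. Here all levels matter. We write $g(S)=\max_{i\in[k]}[f(S\cup\{i\})-f(S)]$ for the best gain from one more item. By (1), $g$ cannot increase when $S$ grows.

## 3 TWO-STAGE BANDITS

Sec. 3.1 designs the first stage. Sec. 3.2 couples it with a second stage that does not know $\theta^*$.

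### 3.1 Two-Stage Bandit with a Trained Ranker

Fix an accuracy parameter $\Lambda\ge1$, and set
$$\Gamma=q\Lambda,\qquad \rho=\frac1{8\Gamma}.$$
We require $h\ge m+19\Gamma$.

**Bundling.** Let $h'=m+\lceil19\Gamma\rceil$. Split the catalogue into bundles of $\lfloor h/h'\rfloor$ items, with a possibly smaller last bundle. Treat each bundle as one item whose utility is the maximum over its members. This preserves Assumption 1 and cannot decrease $\mathrm{OPT}_m$. The number $k'$ of bundles satisfies
$$h'\le k'\le4kh'/h.\tag{2}$$
In the rest of this subsection and in Lemmas 1–3, $k$ and $h$ stand for $k'$ and $h'$.

**Sampling near a shortlist.** Let $|A|=h$. Put $\sigma_i=-1$ for $i\in A$ and $\sigma_i=1$ otherwise. Call $y\in(0,\rho]^k$ *feasible* if $\langle\sigma,y\rangle\le-1$. The coordinate $y_i$ is the probability of dropping $i\in A$, or of adding $i\notin A$. The inclusion probabilities are thus $w_i=\mathbb 1\{i\in A\}+\sigma_iy_i$, and their sum is at most $h-1$.

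Let $\ell=\lceil\sum_iw_i\rceil$. If the sum is not an integer, add a dummy item of utility zero with inclusion probability $\ell-\sum_iw_i$. There are positive weights $\lambda_i$ such that the random $\ell$-set $Q$ with
$$\mathbb P(Q=S)\propto\prod_{i\in S}\lambda_i$$
has these inclusion probabilities [8]. This is conditional Poisson sampling. Let $Q^+$ be the random $(\ell+1)$-set with the same weights, and put $w_i^+=\mathbb P(i\in Q^+)$. Once the dummy is deleted, both sets are legal shortlists.

The algorithm plays $Q$ or $Q^+$ with equal probability and forms
$$\hat D_i=\begin{cases}2Y_t\,\mathbb 1\{i\in Q^+\}/w_i^+&\text{if }Q^+\text{ is played},\\ -2Y_t\,\mathbb 1\{i\notin Q\}/(1-w_i)&\text{if }Q\text{ is played}.\end{cases}\tag{3}$$
With a trained second stage, this is an unbiased estimate of
$$D_i=\mathbb E[f(Q^+)\mid i\in Q^+]-\mathbb E[f(Q)\mid i\notin Q].$$

**Algorithm 1: Insert-and-Rebalance (IR)**

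**Input:** $T_0=16\rho hk\ln n$ and any set $P$ of $h-1$ items.

For epochs $j=1,2,\dots$:

1. Set $T=T_j=\lceil T_0(1+\rho/2)^{j-1}\rceil$ and $\eta=\frac1{4k}\sqrt{T_0/T}$. If fewer than $2T$ rounds remain, play $P$ until the end.
2. *Insert.* Run Exp3 for $T$ rounds on the arms $P\cup\{i\}$, $i\notin P$. Let $A$ be the set played in a uniformly random one of these rounds.
3. Set $y_i=\rho$ for $i\in A$ and $y_i=2\eta$ otherwise.
4. *Rebalance.* In each of $T$ rounds, draw $Q$ and $Q^+$, play one by a fair coin, compute (3), and update
$$y_i\leftarrow\mathrm{clip}_{[2\eta,\rho]}\Big(y_i\,e^{\sigma_i(\eta\hat D_i-\gamma)}\Big).$$
Here $\gamma\ge0$ is the least value that makes the new vector feasible.
5. Let $P$ be the set $Q$ of a uniformly random round of Line 4. Delete the dummy and pad $P$ to $h-1$ items.

Line 2 spends one slot on a greedy addition. Line 4 recovers that slot while improving the whole shortlist. No step enumerates all shortlists. The weights $\lambda$ solve a convex program, which we treat as solved exactly, and sampling uses dynamic programming on elementary symmetric polynomials.

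### 3.2 Two-Stage Bandit with a Learning Ranker

An untrained ranker can make a good shortlist look poor. We prevent this by letting the device return an optimistic bit.

**Algorithm 2: IR with a LinUCB Ranker**

**Input:** $\beta=1+\sqrt{2\ln n+d\ln(1+n/d)}$.

In round $t$:

1. Obtain $S_t$ from Algorithm 1.
2. Compute $V_t=I+\sum_{r<t}a_{r,I_r}a_{r,I_r}^\top$ and $\hat\theta_t=V_t^{-1}\sum_{r<t}a_{r,I_r}X_r$.
3. Serve the item $I_t\in S_t$ that maximizes $\bar U_{t,i}=\mathrm{clip}_{[0,1]}\big(\langle\hat\theta_t,a_{t,i}\rangle+\beta\|a_{t,i}\|_{V_t^{-1}}\big)$.
4. Return an independent draw $Y_t\sim\mathrm{Bernoulli}(\bar U_{t,I_t})$ to Algorithm 1.

## 4 REGRET ANALYSIS

This section states and explains the results. Complete proofs are in Appendix A.

### 4.1 Upper Bound of Algorithm 1

The following definition lets one analysis cover both second stages.

**Definition 1.** *The feedback is optimistic if $Y_t$ has conditional mean $f(S_t)+b_t(S_t)$, given the earlier rounds and the first stage's current random draws. Here $b_t$ is a set function determined by the earlier rounds, with $0\le b_t\le1-f$. Its total bias is $\bar b=\mathbb E\sum_tb_t(S_t)$.*

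A trained second stage has $\bar b=0$.

We first control the dependence created by fixing the size of $Q$. At each point $(\tau,x)$, let $\phi=\mathbb EF_Q$ and $\phi_i=\mathbb E[F_Q\mid i\notin Q]$.

**Lemma 1 (Sampling).** *For every feasible $y$:*

*(a) $w_i^+\ge w_i$, $\ \mathbb Ef(Q^+)\ge\mathbb Ef(Q)$, and $D_i=\int p_i\phi_i$.*

*At a point where all $F_i>0$, put $v_i=\mathbb E[F_Q\mathbb 1\{i\in Q\}]/\phi$. Then:*

*(b) $\phi_i\le\phi/(1-w_ip_i)$ and $\phi_i\le\exp(1-\sum_jw_jp_j)$.*

*(c) $-\ln\phi\ge\sum_i\max\{w_ip_i,\ v_iH_i\}$.*

The next lemma is the main step. It takes the place of concavity.

**Lemma 2 (Weighted Concavity).** *Let $|A|=h$ and $|B|=m$. There are numbers $\alpha_i\ge1$ and $u_i\ge0$, depending only on the instance, $\Lambda$, $A$ and $B$, with the following properties. Write $z_i(y)=\sigma_i\alpha_i(u_i-y_i)$.*

*(a) $\alpha_i=1$ outside $A$, and $\sum_i(\alpha_i-1)\le\Gamma$. Also $\alpha_iu_i\le\rho$, and $u_i=0$ outside $A\cup B$.*

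*(b) For every feasible $y$,*
$$\sum_iz_i(y)\le-\langle\sigma,y\rangle+3\rho\Gamma-\rho(h-m).$$

*(c) For every feasible $y$,*
$$(1-\rho)f(A)+\rho f(B)-\mathbb Ef(Q)\le\sum_iz_i(y)D_i+\tfrac34g(A)+4\Lambda e^{-\Lambda}.$$

Concavity fails because of items with large $p_i$. For a given type, levels at which $F_A<e^{-\Lambda}$ are negligible. At the lowest remaining level, the $H_i$ of the items in $A$ sum to at most $\Lambda$. Distribution functions are monotone, so one vector of total mass $\Lambda$ bounds these $H_i$ at *every* remaining level. These vectors define the weights $\alpha_i$, and part (b) lets the spare slots pay for them.

The weights do not depend on $y$. They can therefore enter a potential function, although the algorithm never learns them. The term $\frac34g(A)$ is covered by the gain from Line 2.

**Lemma 3 (Progress in One Epoch).** *Suppose $k\le n$ and the feedback is optimistic. Consider a complete epoch $j$ that starts from $P$. Let $\bar b_j$ be its contribution to $\bar b$, and let $\bar f$ be the average of $f(Q)$ over Line 4. Then*
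$$\mathrm{OPT}_m-\mathbb E\bar f\le(1-\rho)\big(\mathrm{OPT}_m-\mathbb Ef(P)\big)+\varepsilon_j,$$
*where $\varepsilon_j=4\Lambda e^{-\Lambda}+6\sqrt{T_0/T_j}+4h\bar b_j/T_j$.*

Summing over epochs and undoing the bundling gives the main theorem.

**Theorem 1 (Regret Upper Bound of Algorithm 1).** *Let $n\ge8$ and $h\ge m+19\Gamma$. Under Assumption 1 and optimistic feedback,*
$$R_1(n)\le C\,\Gamma(m+\Gamma)\left(\sqrt{\frac{nk\ln n}h}+\bar b\right)+Cq\Lambda^2e^{-\Lambda}n.\tag{4}$$
*In particular, suppose the second stage is trained and $h\ge m+10q\ln n$. Then $\Lambda=\frac12\ln n$ gives*
$$R(n)\le Cq\,(m+q\ln n)\sqrt{\frac{nk}h}\;\ln^{3/2}n.\tag{5}$$

Bound (5) has no approximation factor, and the number of spare slots it needs does not depend on $m$ or $k$.

### 4.2 Upper Bound of Algorithm 2

LinUCB supplies optimistic feedback whose bias is at most its summed confidence widths.

**Theorem 2 (Regret Upper Bound of Algorithm 2).** *Let $n\ge8$, $h\ge m+10q\ln n$ and $\Lambda=\frac12\ln n$. Under Assumption 1, Algorithm 2 satisfies*
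$$R(n)\le C\,\Gamma(m+\Gamma)\left(\sqrt{\frac{nk\ln n}h}+d\sqrt n\,\ln n\right).$$

The catalogue size and the feature dimension appear in separate terms.

### 4.3 Lower Bound

All lower bounds concern a trained second stage. They use the following standard comparison.

**Lemma 4 (Change of Measure).** *Consider two models whose click probabilities lie in $[\frac12,\frac34]$. Suppose they agree outside a family $\mathcal H$ of shortlists and differ by at most $\Delta$ on it. Let $N$ count the rounds with $S_t\in\mathcal H$. For every policy, the expectations in the two models satisfy*
$$\mathbb E_1N\le\mathbb E_0N+n\Delta\sqrt{3\,\mathbb E_0N}.$$

First, the rate in (5) is optimal up to logarithmic factors for fixed $q$.

**Theorem 3 (Minimax Lower Bound).** *If $k\ge8h$ and $n\ge m^2k/h$, then for every $q\ge1$,*
$$R^*\ge\frac m{640}\sqrt{\frac{nk}h}.$$

Next, we show that spare slots are needed. Define
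$$\Psi(c)=\min_{j\in\{0,\dots,m\}}\Big\{\frac jm+e^{-c(s+j)/q}\Big\}.$$
Here $j$ counts the benchmark slots that a learner gives up in order to have more spare ones.

**Theorem 4 (Necessity of Spare Slots).**

*(a) If $2\le q\le m$ and $k\ge3qh$, then*
$$R^*\ge\frac{\Psi(3)}{448}\min\Big\{n,\ \frac{k\sqrt n}{qh}\Big\}.$$

*(b) If $q=1$, $s\ge1$, $m=26s^2$ and $k\ge3h^2$, then*
$$R^*\ge4^{-h^2}\min\{n,\ k\sqrt n\}.$$

In both parts, the dependence on the catalogue rises from $\sqrt k$ to $k$. Part (b) shows that this happens for any fixed number of spare slots, even with independent items.

## 5 EVALUATION

Our evaluation is analytical, and we report no experiments. The bounds above combine as follows.

**Corollary 1.** *Let $2\le q\le m$, $k\ge4qh$ and $m^2k/h\le n\le(k/(qh))^2$. Then*
$$\frac1C\left(m\sqrt{\frac{nk}h}+n\Psi(3)\right)\le R^*\le Cq\left(m\sqrt{\frac{nk}h}\,\ln^{5/2}n+n\Psi\big(\tfrac1{20}\big)\right).$$
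*The upper bound holds whenever $1\le q\le m$ and $n\ge8$.*

The horizon condition describes catalogues too large for their pairs to be tested. Two cases illustrate the result.

- **The threshold.** Take $n=\lfloor(k/(qh))^2\rfloor$ and $h=n^{o(1)}$. If $s\ge10q\ln n$, then $R^*=n^{3/4+o(1)}$. If $s\le\frac1{20}q\ln n$, then $R^*\ge n^{0.85-o(1)}$, because $\Psi(3)\ge\min\{1/m,e^{-3s/q}\}$.
- **No spare slots.** For $s=0$ and fixed $q$, both values of $\Psi$ are $\Theta(\ln h/h)$. This is the additional loss per round.

The table compares the guarantees available for one-bit feedback. It treats $q$ as fixed, and $\tilde O$ hides logarithmic factors.

| Method | Slots $h$ | Regret against $\mathrm{OPT}_m$ |
|---|---|---|
| One arm per shortlist [2] | $m$ | $\tilde O\big(\sqrt{nm\binom km}\big)$ |
| Pasteris et al. [21] | $m$ | $n/e+\tilde O(\sqrt{nkm})$ |
| Pasteris et al. [21] | $\frac12m\ln n$ | $\tilde O(\sqrt{nkm})$ |
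| Corollary 1 | $m$ | $O(n\ln m/m)+\tilde O(\sqrt{nkm})$ |
| Theorem 1 | $m+10q\ln n$ | $\tilde O(\sqrt{nkm})$ |

The first three rows do not need Assumption 1.

## 6 RELATED WORK

### 6.1 Two-Stage Recommender System

Besides [19], Hron et al. studied how the stages should coordinate exploration [14], and separated retrieval regret from ranking regret [15].

When utilities are independent and their laws are known, choosing a shortlist is the $K$-MAX problem, which has approximation schemes [7, 20, 22]. The idea that all but a few independent variables can be treated as small appears in [18, 20]. It also underlies the Poisson relaxation of Gravin et al. [12], whose error vanishes as the shortlist grows. Lemma 2 builds on this idea, but it yields a gradient inequality that can be used without access to the laws. Replacing distributional knowledge by extra candidates follows Bulow and Klemperer [5].

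### 6.2 Bandit in Recommendation

The closest result is that of Pasteris et al. [21]. They apply exponentiated gradients and importance weighting to shortlists sampled with replacement, improving on generic submodular methods [25]. We use the same two tools. Our new ingredients are Lemma 2 and the epoch scheme that exploits it. The observation that gradient methods control more than external regret also appears in [6].

Other $K$-MAX bandit results use richer feedback: every shortlisted utility [7, 16], or the exact maximum together with its index [9, 26]. Probing several arms in order to compete with one is studied in [3], and Guan [13] examines the role of feedback in probing. Simchowitz et al. [23] hide a good set in correlations among Bernoulli arms, and Theorem 4(a) adapts that device. Theorem 4(b) uses a finite analogue of Stieltjes' indeterminate moment problem [24].

## 7 CONCLUSION

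A first stage that sees no private feature can match the best personalized shortlist at a nearly minimax rate, provided it has $O(q\ln n)$ spare slots. This number has the right order for $2\le q\le m$. We have not determined the exact threshold for $q=1$, the constant in the exponent of $\Psi$, or the optimal dependence of the regret on $q$. We also do not claim that the multiplier of the ranker's term in Theorem 2 is optimal.

## A APPENDIX

### A.1 Related Proofs for Theorem 1

**Proof of Lemma 1.** Let $e_j$ denote the elementary symmetric polynomials, and let $e_j^{(i)}$ denote the same polynomials with variable $i$ omitted. For positive arguments, Newton's inequalities give
$$\partial_i\frac{e_{j+1}}{e_j}=\frac{(e_j^{(i)})^2-e_{j+1}^{(i)}e_{j-1}^{(i)}}{e_j^2}\ge0 .$$
Hence, for any vector $G$ with entries in $[0,1]$,
$$e_j(\lambda G)/e_j(\lambda)\ \text{ is nonincreasing in }j,\tag{6}$$
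where $\lambda G$ is the entrywise product. Zero entries are covered by continuity. The ratio in (6) is the expected product of $G$ over the random $j$-set with weights $\lambda$.

(a) Taking $G_i=0$ and all other entries equal to one gives $w_i^+\ge w_i$. Taking $G=F$ and integrating gives $\mathbb Ef(Q^+)\ge\mathbb Ef(Q)$. The law of $Q^+\setminus\{i\}$ given $i\in Q^+$ equals the law of $Q$ given $i\notin Q$. Thus (1) gives $D_i=\int p_i\phi_i$.

(b) Let $\phi_i'=\mathbb E[F_{Q\setminus\{i\}}\mid i\in Q]$. Applying (6) without item $i$ shows $\phi_i\le\phi_i'$. Therefore
$$\phi=(1-w_i)\phi_i+w_iF_i\phi_i'\ge(1-w_ip_i)\phi_i .$$
The number $M_i=\mathbb EF_{Q\setminus\{i\}}$ lies in $[\phi_i,\phi_i']$, so $\phi=M_i-w_ip_i\phi_i'\le(1-w_ip_i)M_i$. This holds for every vector $F$, so we may replace its entries by one, one at a time. For every set $J$, we obtain
$$\mathbb EF_{Q\cap J}\le\prod_{i\in J}(1-w_ip_i)\le\exp\Big(-\sum_{i\in J}w_ip_i\Big).\tag{7}$$
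Since $\phi_i\le M_i$, the second claim follows from (7) with $J=[k]\setminus\{i\}$.

(c) Reweight the law of $Q$ by $F_Q/\phi$. The new law $\tilde{\mathbb P}$ has inclusion probabilities $v_i$. By Jensen's inequality,
$$\frac{\mathbb EF_{Q\cap J}}\phi=\tilde{\mathbb E}\exp\Big(\sum_{i\in Q\setminus J}H_i\Big)\ge\exp\Big(\sum_{i\notin J}v_iH_i\Big).$$
Combine this with (7) for $J=\{i:w_ip_i\ge v_iH_i\}$. □

**Proof of Lemma 2.** We may assume that every $F_i(\tau,\cdot)$ is positive and continuous on $[0,1]$. To see this, approximate the distribution functions in $L^1$ by such functions. By (a), the resulting pairs $(\alpha,u)$ lie in a compact set, and (a)–(c) pass to the limit along a convergent subsequence.

*Step 1: cuts.* Let $\psi_i$ be finitely many continuous nonincreasing functions on $[0,1]$ that vanish at 1. For $L>0$, let $x_0$ be the least point with $\sum_i\psi_i(x_0)\le L$. We call $c_i=\psi_i(x_0)$ the *cut at $L$*. It satisfies $\sum_ic_i\le L$. Considering $x\ge x_0$ and $x<x_0$ separately shows that
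$$\sum_i\psi_i(x)\le L\ \Longrightarrow\ \psi_i(x)\le c_i\ \text{ for all }i,\tag{8}$$
$$\sum_i\min\{\psi_i(x),c_i\}=\min\Big\{\sum_i\psi_i(x),\,L\Big\}.\tag{9}$$
Since $1-e^{-x}\ge x/(1+x)$, we also have, for every $c\ge0$,
$$(1+c)\,p_i\ge\min\{H_i,c\}.\tag{10}$$

*Step 2: the weights.* For each type $\tau$, let $\kappa^\tau$ be the cut of $(H_i)_{i\in A}$ at $\Lambda$. Let $\mu^\tau$ be the cut of $(p_i)_{i\in A}$ at $2\Lambda$. Set $\alpha_i=1+\max_\tau\kappa_i^\tau$ on $A$ and $\alpha_i=1$ elsewhere. Define $u$ by
$$\alpha_iu_i=\begin{cases}\rho(1-\max_\tau\mu_i^\tau)&i\in A\setminus B,\\ \rho&i\in B\setminus A,\\0&\text{otherwise.}\end{cases}$$
Part (a) is immediate. For (b),
$$\sum_iz_i=-\langle\sigma,y\rangle+\sum_{i\in A}(\alpha_i-1)y_i+\rho\sum_{i\in A\setminus B}\max_\tau\mu_i^\tau-\rho(h-m).$$
The two middle terms are at most $\rho\Gamma$ and $2\rho\Gamma$.

Part (a) and $\rho\le\frac18$ also imply
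$$-w_i\le z_i\le\alpha_i(1-w_i)\,\mathbb 1\{i\in A\cup B\}.\tag{11}$$

*Step 3: a pointwise inequality.* Fix $y$. For each type, define $c^\tau$ outside $A$ as follows. On $B\setminus A$, it is the cut of $(H_i)_{i\in B\setminus A}$ at $\Lambda$. Outside $A\cup B$, it is the cut of $(2w_ip_i)_{i\notin A\cup B}$ at $2\Lambda$. Thus $\sum_{i\notin A}c_i^\tau\le3\Lambda$.

At a point $(\tau,x)$, put
$$Z=\phi-\sum_iz_ip_i\phi_i,\qquad W=\sum_iw_ip_i,\qquad \xi=\rho\sum_{i\notin A}c_i^\tau p_i\le\tfrac38 .$$
We claim that
$$Z\le(1-\rho)F_A+\rho F_B+2\xi F_A+4\Lambda e^{-\Lambda}.\tag{12}$$

If $W>\Lambda$, then (11) and Lemma 1 give $Z\le e^{-W}+We^{1-W}\le4\Lambda e^{-\Lambda}$, as required.

Suppose now that $W\le\Lambda$. Then $\sum_{i\in A}p_i\le2\Lambda$. By (8), $p_i\le\mu_i^\tau$ on $A$, and $2w_ip_i\le c_i^\tau$ outside $A\cup B$. Write $\chi_i=\phi_i/\phi$, so that
$$(1-w_i)\chi_i=1-v_i,\qquad \chi_i\le\frac1{1-w_ip_i}.$$
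The inequality $1-x\le e^{-x}$ and Lemma 1(c) give
$$Z\le\exp\Big(-\sum_i\zeta_i\Big),\qquad \zeta_i=\max\{w_ip_i,v_iH_i\}+z_ip_i\chi_i .$$
We bound $\zeta_i$ for three kinds of items.

- **Items in $A$.** Let $\tilde H_i=\min\{H_i,\kappa_i^\tau\}$. Here $z_i\chi_i=\alpha_i(1-v_i)-\alpha_iu_i\chi_i$. If $i\notin B$, then $\alpha_iu_i\chi_i\le\rho(1-p_i)/(1-w_ip_i)\le\rho$. By (10), $\alpha_ip_i\ge\tilde H_i$. Hence
$$\zeta_i\ge v_iH_i+(1-v_i)\alpha_ip_i-\rho p_i\mathbb 1\{i\notin B\}\ge\tilde H_i-\rho p_i\mathbb 1\{i\notin B\}.$$

- **Items in $B\setminus A$.** Here $z_i=\rho-w_i\ge0$. If $\chi_i\ge1$, then $\zeta_i\ge w_ip_i+z_ip_i=\rho p_i$. If $\chi_i<1$, then $H_i\ge p_i$ gives
$$\zeta_i\ge p_i(v_i+z_i\chi_i)=p_i\big(1-(1-\rho)\chi_i\big)\ge\rho p_i .$$
Let $\tilde H_i=\min\{H_i,c_i^\tau\}$. In both cases, (10) yields $\zeta_i\ge\rho\tilde H_i-\rho c_i^\tau p_i$.

- **All other items.** Here $z_i=-w_i$, so
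$$\zeta_i\ge w_ip_i-\frac{w_ip_i}{1-w_ip_i}\ge-2\rho w_ip_i^2\ge-\rho c_i^\tau p_i .$$

Adding these bounds gives $Z\le Me^\xi$, where
$$M=\exp\Big(-\sum_{i\in A}\tilde H_i+\rho\sum_{i\in A\setminus B}p_i-\rho\sum_{i\in B\setminus A}\tilde H_i\Big).$$
The middle term of the exponent is at most $\frac14$. By (9), $M\le e^{1/4}\max\{F_A,e^{-\Lambda}\}$. If $F_A<e^{-\Lambda}$, then $Z\le e^{5/8}e^{-\Lambda}\le2e^{-\Lambda}$, and (12) holds.

Otherwise, use (9), $p_i\le H_i$ and the weighted AM–GM inequality:
$$M\le F_A^{1-\rho}\Big(F_{A\cap B}\max\{F_{B\setminus A},e^{-\Lambda}\}\Big)^{\rho}\le(1-\rho)F_A+\rho F_B+\rho e^{-\Lambda}.$$
Moreover, $M(e^\xi-1)\le M\xi e^\xi\le2\xi F_A$. This proves (12).

*Step 4: integration.* By (1),
$$\int2\xi F_A\le2\rho\sum_{i\notin A}\Big(\max_\tau c_i^\tau\Big)\int F_Ap_i\le6\rho\Gamma\,g(A)=\tfrac34g(A).$$
Lemma 1(a) gives $\int Z=1-\mathbb Ef(Q)-\sum_iz_iD_i$. Integrating (12) now proves (c). □

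**Proof of Lemma 3.** Let $B$ be an optimal $m$-set. Split $\bar b_j=b'+b''$ between Lines 2 and 4.

*Insertion.* With at most $k$ arms and rewards in $[0,1]$, Exp3 has expected regret at most $\sqrt{2Tk\ln k}$ against each fixed arm. This holds even when the rewards depend on the past [4, Theorem 3.1]. Since $2k\ln k\le T_0$ and $b_t\ge0$,
$$\mathbb Ef(A)\ge\mathbb Ef(P)+\mathbb Eg(P)-\sqrt{T_0/T}-b'/T.\tag{13}$$

*Rebalancing.* Condition on the history up to the choice of $A$, and take $\alpha,u,z$ from Lemma 2. We have $2\eta\le1/(2k)\le\rho$, $\rho h\ge19/8$ and $\sum_i\alpha_i\le2k$. In particular, the initial vector is feasible. For large $\gamma$ the update returns that vector, so the update is well defined. By continuity, $\gamma>0$ implies that the new vector has $\langle\sigma,y\rangle=-1$.

Put $u_i'=\max\{u_i,2\eta\}$ and $z_i'(y)=\sigma_i\alpha_i(u_i'-y_i)$. Then $\sum_i|z_i'-z_i|\le4k\eta\le1$. By Lemma 2(b), whenever $\langle\sigma,y\rangle=-1$,
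$$\sum_iz_i'(y)\le1+1+\tfrac38-\tfrac{19}8=0.\tag{14}$$
This is the step that requires $h-m\ge19\Gamma$.

Consider the potential
$$\Phi(y)=\sum_i\alpha_i\Big(y_i-u_i'+u_i'\ln\frac{u_i'}{y_i}\Big)\ge0 .$$
Initially, the items of $A$ contribute at most $2\rho h$. Each item of $B\setminus A$ contributes at most $\rho\ln(1/(2\eta))\le3\rho\ln n$, and all other items contribute zero. So the initial potential is at most $5\rho h\ln n$.

Since $\min\{w_i^+,1-w_i\}\ge y_i\ge2\eta$, the estimator satisfies $|\eta\hat D_i|\le1$. Given the past, it also satisfies $\mathbb E\hat D_i^2\le4/y_i$ and $|\mathbb E\hat D_i|\le1$. Let $\tilde y_i=y_ie^{\sigma_i\eta\hat D_i}$. From $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Phi(\tilde y)-\Phi(y)\le-\eta\sum_iz_i'(y)\hat D_i+\eta^2\sum_i\alpha_iy_i\hat D_i^2 .$$

Let $y'$ be the updated vector, and write $\ln(y_i'/\tilde y_i)=-\sigma_i\gamma+r_i$. The clipping term $r_i$ is positive only if $y_i'=2\eta\le u_i'$, and negative only if $y_i'=\rho\ge u_i'$. Thus $(y_i'-u_i')r_i\le0$. The function $\Phi$ is convex in $\ln y$, so (14) gives
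$$\Phi(y')-\Phi(\tilde y)\le\sum_i\alpha_i(y_i'-u_i')\ln\frac{y_i'}{\tilde y_i}\le\gamma\sum_iz_i'(y')\le0 .$$
Sum over the $T$ rounds and replace $z'$ by $z$:
$$\mathbb E\sum_t\sum_iz_i\hat D_i\le\frac{5\rho h\ln n}\eta+8k\eta T+4k\eta T\le5\sqrt{T_0T}.\tag{15}$$

It remains to account for the bias. Given the past,
$$D_i=\mathbb E\hat D_i-\mathbb E[b_t(Q^+)\mid i\in Q^+]+\mathbb E[b_t(Q)\mid i\notin Q].$$
Use (11), $w_i\le w_i^+$, $|Q^+|\le h$ and $\sum_{i\in A\cup B}\alpha_i\le2h$. They give
$$\sum_iz_i(D_i-\mathbb E\hat D_i)\le h\,\mathbb Eb_t(Q^+)+2h\,\mathbb Eb_t(Q)\le4h\,\mathbb Eb_t(S_t).$$
Together with (15) and Lemma 2(c), this yields
$$\mathbb E\bar f\ge(1-\rho)\mathbb Ef(A)+\rho\,\mathrm{OPT}_m-\tfrac34\mathbb Eg(A)-4\Lambda e^{-\Lambda}-5\sqrt{T_0/T}-4hb''/T.$$
Substitute (13). The gain terms can be dropped because $(1-\rho)g(P)\ge\frac34g(A)$. □

**Proof of Theorem 1.** Work first with the bundled instance. We may assume $n\ge k'h'\ln n$, since otherwise $R_1(n)\le n\le\sqrt{nk'h'\ln n}$.

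Let $J$ be the number of complete epochs. Define $\Delta_1=1$ and $\Delta_{j+1}=(1-\rho)\Delta_j+\varepsilon_j$. Padding cannot decrease $f$. By Lemma 3 and induction, the set $P$ at the start of epoch $j$ has expected gap at most $\Delta_j$ from the optimum.

Every set played in Line 2 contains $P$. In Line 4, the average expected gap is at most $\Delta_{j+1}$, by Lemmas 1(a) and 3. Fewer than $2T_{J+1}$ rounds are left at the end. Hence
$$R_1(n)\le3\sum_{j\le J+1}T_j\Delta_j\le\frac C\rho\Big(T_0+\sum_{j\le J}T_j\varepsilon_j\Big).$$
The last step unrolls the recursion, using $T_j\le2(1+\rho/2)^{j-i}T_i$ and $(1-\rho)(1+\rho/2)\le1-\rho/2$.

Next, $\sum_{j\le J}\sqrt{T_j}\le C\sqrt{n/\rho}$. For $J\le2/\rho$, this follows from the Cauchy–Schwarz inequality. For $J>2/\rho$, geometric growth gives $\sum_j\sqrt{T_j}\le C\sqrt{T_J}/\rho$ and $n\ge\sum_jT_j\ge T_J/(C\rho)$. Since $T_0/\rho=16k'h'\ln n$, we obtain
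$$R_1(n)\le C\,\Gamma\Big(\sqrt{nk'h'\ln n}+h'\bar b+\Lambda e^{-\Lambda}n\Big).$$
Now (2) and $h'\le C(m+\Gamma)$ give (4). For $\Lambda=\frac12\ln n$, the last term of (4) is absorbed by the first, which proves (5). □

### A.2 Proof of Theorem 2

By [1, Theorem 2], with probability at least $1-1/n$ we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta$ for all $t\le n$. For the analysis, replace $\bar U$ by $U$ from the first round in which this inequality fails. This changes the expected total reward by at most one.

In the modified process, $\bar U_{t,i}\ge U_{t,i}$ always holds. The elliptical potential bound $\sum_t\|a_{t,I_t}\|^2_{V_t^{-1}}\le2d\ln(1+n/d)$ [1, Lemma 11] gives
$$\sum_t(\bar U_{t,I_t}-U_{t,I_t})\le2\beta\sqrt{2nd\ln(1+n/d)}=:R_2\le Cd\sqrt n\ln n.$$
Each summand splits into two nonnegative parts:
$$\bar U_{t,I_t}-U_{t,I_t}=\Big(\max_{i\in S_t}\bar U_{t,i}-\max_{i\in S_t}U_{t,i}\Big)+\Big(\max_{i\in S_t}U_{t,i}-U_{t,I_t}\Big).$$
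The current user is independent of the past and of $S_t$. The feedback is therefore optimistic, and the first part has conditional mean $b_t(S_t)$. The second parts sum in expectation to $R(n)-R_1(n)$. Thus $\bar b\le R_2$ and $R(n)\le R_1(n)+R_2$. Apply Theorem 1. □

### A.3 Related Proofs for Theorems 3 and 4

**Proof of Lemma 4.** In a round with $S_t\in\mathcal H$, the relative entropy between the two click laws is at most $\Delta^2/(3/16)\le6\Delta^2$. In other rounds it is zero. By the divergence decomposition [17, Lemma 15.1], the relative entropy between the two histories is at most $6\Delta^2\mathbb E_0N$. Apply Pinsker's inequality and $0\le N\le n$. □

**Proof of Theorem 3.** Let $\delta=\frac15\sqrt{k/(hn)}\le1/(5m)$. Make each item *special* independently with probability $m/(4k)$, and let $B$ be the set of special items. An ordinary item always has utility $\frac12$. A special item has utility $\frac34$ with probability $\delta$, and $\frac12$ otherwise. Then
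$$f(S)=\tfrac12+\tfrac14\big(1-(1-\delta)^{|S\cap B|}\big)\le\tfrac12+\tfrac\delta4|S\cap B| .$$

Since $\min\{|B|,m\}\ge|B|-|B|(|B|-1)/m$, we have $\mathbb E\min\{|B|,m\}\ge3m/16$. Also $1-(1-\delta)^j\ge\frac23\delta j$ for $j\le m$. Therefore $\mathbb E\,\mathrm{OPT}_m\ge\frac12+\delta m/32$.

Let $N_i$ count the rounds with $i\in S_t$. Let $\mathbb E_i^0$ and $\mathbb E_i^1$ denote expectation given that $i$ is ordinary or special, respectively. Each item is ordinary with probability at least $\frac12$, so $\sum_i\mathbb E_i^0N_i\le2hn$. Apply Lemma 4 with $\Delta=\delta/4$ for each status of the other items. Averaging with Jensen's inequality gives
$$\frac1k\sum_i\mathbb E_i^1N_i\le\frac{2hn}k+\frac{n\delta}4\sqrt{\frac{6hn}k}\le\frac{3n}8 .$$
Hence $\mathbb E\sum_t|S_t\cap B|\le3mn/32$. The regret, averaged over $B$, is at least
$$n\delta m\Big(\frac1{32}-\frac3{128}\Big)=\frac m{640}\sqrt{\frac{nk}h}.\qquad\square$$

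Both parts of Theorem 4 follow from the next lemma.

**Lemma 5.** *Let $\epsilon>0$ and $0<\delta\le\frac18$. Let $f_0$ be a fixed set function with values in $[0,1]$. Suppose a random $q$-type instance and a random family $\mathcal H$ satisfy, for every legal shortlist $S$:*

1. *$\mathbb P(S\in\mathcal H)\le\delta$;*
2. *$f(S)=f_0(S)\le\mathrm{OPT}_m-\epsilon$ whenever $S\notin\mathcal H$;*
3. *$f(S)\le\mathrm{OPT}_m+\epsilon$.*

*Then $R^*\ge\frac\epsilon{28}\min\{n,\sqrt{n/\delta}\}$.*

**Proof.** Replace each utility $U$ by $\frac12+\Delta U$, where $\Delta=\frac1{14}\min\{1,(\delta n)^{-1/2}\}$. Compare the resulting instance with the click model $\frac12+\Delta f_0$. Under the latter, the history is independent of $\mathcal H$, so $\mathbb E_0N$ has average at most $\delta n$. By Lemma 4 and Jensen's inequality, $\mathbb E_1N$ has average at most
$$\delta n+n\Delta\sqrt{3\delta n}\le n/4.$$
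By conditions 2 and 3, the regret is at least $\Delta\epsilon(n-2\mathbb E_1N)$. Its average is therefore at least $\Delta\epsilon n/2$. □

**Proof of Theorem 4(a).** Let $r=\lfloor q/2\rfloor\ge q/3$. The type is uniform on $[r]\times\{+,-\}$. The catalogue contains:

- $m-2r$ *staples*, each with utility 1 with probability $1/(2m)$ under every type, and 0 otherwise;
- $r$ groups of $K=\lfloor(k-m)/r\rfloor\ge k/q$ items each;
- remaining items with utility 0.

Under types $(l,+)$ and $(l,-)$, an ordinary item of group $l$ has utility $\frac12$ or $0$ with equal probability. Under other types it has utility 0. Each group $l$ also contains a uniformly random ordered pair of special items. The first has utility $\frac12$ under type $(l,+)$, and the second has utility $\frac12$ under type $(l,-)$. Otherwise they have utility 0.

Let $\mathcal H$ consist of the shortlists that contain a whole special pair. If $S$ has $h_l$ items in group $l$, then
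$$\mathbb P(S\in\mathcal H)\le\sum_lh_l^2/K^2\le(qh/k)^2=:\delta\le\tfrac19 .$$

Suppose $S$ has $a$ staples, and put $\pi_a=(1-\frac1{2m})^a\ge\frac12$. Then $f(S)=1-\pi_a(1+L)/2$, where $L$ is the probability that all group items in $S$ have utility 0. The staples and the special pairs form an $m$-set of value $f([k])=1-\pi_{m-2r}/2$. This gives condition 3.

For $S\notin\mathcal H$, averaging over the sign of the type gives $L=\frac1r\sum_l2^{-h_l}$, wherever the special items lie. This formula defines $f_0$. If $S$ omits $j$ staples, then $\sum_lh_l\le s+j+2r$. By convexity, $L\ge\frac14\,2^{-(s+j)/r}$. Consequently,
$$\mathrm{OPT}_m-f(S)=\frac{\pi_a-\pi_{a+j}}2+\frac{\pi_aL}2\ge\frac j{8m}+\frac{2^{-(s+j)/r}}{16}\ge\frac{\Psi(3)}{16}.$$
Apply Lemma 5 with $\epsilon=\Psi(3)/16$. □

**Proof of Theorem 4(b).** Define positive numbers $\omega_0,\dots,\omega_h$, which sum to one, by
$$\sum_{l=0}^h\omega_lx^l=\frac1E\prod_{i=1}^h(1+4^ix),\qquad E=\prod_{i=1}^h(1+4^i).$$
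Partition $[0,1)$ into intervals of lengths $\omega_0,\dots,\omega_h$, from right to left. On interval $l$, an ordinary item has distribution function $4^{-l}/2$.

Choose a uniformly random $m$-set $B$ of special items. On interval $l$, they have distribution function
$$\frac{4^{-l}}2\Big(1\pm\frac{(-1)^l}2\Big),$$
with each sign used for half of $B$. These functions are nondecreasing in $x$, because $\frac32\cdot\frac14\le\frac12$. Any remaining mass is placed at 1. All items are independent.

For a set of $j$ ordinary items, $1-f$ equals
$$L_j=\frac{2^{-j}}E\prod_{i=1}^h(1+4^{i-j}).$$
Replacing one of them by a special item changes this quantity by
$$\pm\frac{2^{-j-1}}E\prod_{i=1}^h(1-4^{i-j}),$$
which is zero for $1\le j\le h$. Let $\mathcal H$ consist of the shortlists with at least two special items, and put $f_0(S)=1-L_{|S|}$. Then $f=f_0$ outside $\mathcal H$, and
$$\mathbb P(S\in\mathcal H)\le(h^2/k)^2=:\delta\le\tfrac19.$$

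Cancelling common factors gives
$$L_m/L_h\le2^s\prod_{i=1}^s(1+4^i)\le2^{4s^2}.$$
Since $m=26s^2$,
$$1-f(B)=(3/4)^{m/2}L_m\le L_h/2=:\epsilon .$$
Thus $\mathrm{OPT}_m\ge1-\epsilon$, while $f_0(S)\le1-2\epsilon$ for $|S|\le h$. Conditions 2 and 3 follow.

Finally, $L_h\ge2^{-h}/E\ge2^{-h^2-3h}$. Lemma 5 gives
$$R^*\ge\frac{2^{-h^2-3h}}{56h^2}\min\{n,k\sqrt n\},$$
which implies the claim because $h\ge27$. □

### A.4 Proof of Corollary 1

The lower bound combines Theorems 3 and 4(a).

For the upper bound, let $j$ attain $\Psi(\frac1{20})$. If $j=m$ or $s+j<19q$, then $\Psi(\frac1{20})\ge1/e$ and the bound is trivial. Otherwise, apply (4) with benchmark size $m-j$ and
$$\Lambda=\min\Big\{\frac{s+j}{19q},\ \frac12\ln n\Big\}.$$
A uniformly random $(m-j)$-subset of an optimal $m$-set retains the user's best item in that set with probability at least $1-j/m$. Hence $\mathrm{OPT}_m-\mathrm{OPT}_{m-j}\le j/m$. Moreover,
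$$\Lambda^2e^{-\Lambda}\le Ce^{-(s+j)/(20q)}+n^{-1/2}\ln^2n,\qquad \Gamma(m+\Gamma)\le Cqm\ln^2n .$$
Substituting these bounds proves the claim. □
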